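# Geometric Convexity and the Reach of Higher Order Linear Programs for Stability and Performance Analysis of Queueing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Performance and Drift LPs of Kumar and Meyn are built from quadratic forms. We ask which stable systems they can certify when polynomials of arbitrary degree are allowed. The setting is an open Markovian re-entrant line, under the class of all stationary non-idling policies.

The Drift LP of some order has a nonnegative solution if and only if the fluid model has a Lipschitz, homogeneous Lyapunov function that is convex in the logarithms of the buffer levels. The Performance LPs of all large orders, in which we include some elementary moment inequalities, are then bounded. This covers every line with a convex Lyapunov function of the same regularity, and hence every two machine line whose fluid model is stable. It also covers lines with no such convex function. No fixed order suffices.

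Polynomials nevertheless miss some stable systems. We give a line with five machines and eleven buffers whose mean population is bounded uniformly over all stationary non-idling policies, but is not bounded by any finite set of polynomial balance equations. This remains so when the unknowns are required to be the moments of a probability distribution. Under one of its non-idling policies, every polynomial with nonpositive drift outside a finite set is constant. With more machines, the same occurs at arbitrarily small loads.

## 1 Introduction

Re-entrant lines model manufacturing systems in which parts return to the same machines many times. Their steady state distributions are rarely available, so one looks for bounds. The balance equations of quadratic functions give linear programming bounds; see Bertsimas, Paschalidis and Tsitsiklis [1] and Kumar and Kumar [2]. Kumar and Meyn [3] showed that the resulting Performance LP is dual to a Drift LP, and that its boundedness implies the stability of all stationary non-idling policies.

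An unbounded Performance LP gives no information. One can then raise the degree, as was proposed for performance bounds in [1]. Is the failure of the LP on a stable system only a defect of degree two? If not, what property of a system is it that such LPs detect? We know of no earlier treatment of these questions.

Our results, all for the class of all non-idling policies, are as follows.

- (i) The duality between performance and drift extends to every order (Theorem 1).

- (ii) The Drift LP of some order has a nonnegative solution exactly when the fluid model has a *geometrically convex* Lyapunov function (Theorem 2). At order two, this sign-restricted LP is the stability test of Kumar and Meyn [4].

- (iii) Any convex Lyapunov function leads to such a solution. Hence these LPs certify everything certified by maxima of linear functions, as used by Botvich and Zamyatin [5], Dai and Weiss [6], Down and Meyn [7], and Bertsimas, Gamarnik and Tsitsiklis [8]. By a theorem of Dai and Vande Vate [9], they characterize fluid stability for two machines (Theorem 3).

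- (iv) For every $k$, there is a five machine line which these LPs certify, but which has neither a convex Lyapunov function nor a bounded Performance LP of order at most $k$ (Theorem 7). Dai, Hasenbein and Vande Vate [10] showed that certain LP tests are not sharp for three machines. Here all convex functions are excluded, with any number of pieces.

- (v) There is a stable five machine line for which the Performance LP of every order is unbounded. No inequalities valid for all distributions can repair this, including semidefinite constraints of the kind used by Bertsimas and Niño-Mora [11]. With more machines, the loads can be made arbitrarily small (Theorem 7).

Results (iv) and (v) come from one family of lines, with a small parameter $\epsilon$ and a feedback gain $\Lambda$. Convex functions work up to $\Lambda$ of order $1$, polynomials up to order $\epsilon^{-1/(k+1)}$, and the fluid model is stable up to order $\epsilon^{-1}$. All three orders are sharp (Theorems 4–6).

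Schönlein and Wirth [12] proved a converse Lyapunov theorem for fluid networks, without restricting the form of the function. For smooth differential equations, stable systems with no polynomial Lyapunov function were found by Ahmadi, Krstic and Parrilo [13] and, in the homogeneous case, by Liu and Fitzsimmons [14]. Ahmadi and El Khadir [15] showed that rational functions suffice for smooth homogeneous systems. Those results do not cover queueing networks, whose velocities are dictated by the route and the non-idling constraints.

## 2 The Re-Entrant Line and Its Fluid Model

Parts arrive in a Poisson stream of rate $\lambda$ and visit buffers $1,\dots,L$ in order. Buffer $i$ is served by machine $\sigma(i)$, with exponential service times of rate $\mu_i$. Service may be shared and pre-empted. Every machine has load $\sum_{\sigma(i)=\sigma}\lambda/\mu_i<1$. We write $|x|$ for the $\ell_1$-norm, $e_i$ for the unit vectors, and $e_{L+1}=0$.

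For $x\in R_+^L$, let $F(x)$ be the set of allocations $w\ge0$ such that $\sum_{\sigma(i)=\sigma}w_i\le1$ at every machine, with equality at the machines that are nonempty in $x$. It depends only on the support of $x$, and shrinks as the support grows.

A pair $(x,w)$ is *admissible* if $x\in Z_+^L$, $w\in F(x)$, and $w_i=0$ whenever $x_i=0$. A stationary non-idling policy, or simply a *policy*, selects an admissible $w$ for each $x$. The drift of a function $P$, and the mean velocity, are

$$\mathcal AP(x,w)=\lambda[P(x+e_1)-P(x)]+\sum_i\mu_iw_i[P(x-e_i+e_{i+1})-P(x)],$$

$$v(w)=\lambda e_1+\sum_i\mu_iw_i(e_{i+1}-e_i).$$

A *fluid path* is a Lipschitz path in $R_+^L$ with $\dot x(t)\in v(F(x(t)))$ almost everywhere. We write $x\to y$ if some fluid path leads from $x$ to $y$. This relation is transitive and invariant under positive scaling. Also $x\to0$ for every $x$, by the First Buffer First Serve (FBFS) rule [6].

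The fluid model is *stable* if, for some $T>0$, every fluid path vanishes from time $T|x(0)|$ on. By a *Lyapunov function* we always mean a Lipschitz function $V$ on $R_+^L$, homogeneous of degree one and positive off the origin, such that for some $\kappa>0$ every fluid path satisfies

$$\frac d{dt}V(x(t))\le-\kappa\quad\text{for almost every }t\text{ with }x(t)\ne0. \tag{1}$$

Its existence implies that the fluid model is stable.

Fluid stability bounds the steady state mean of $|x|$ uniformly over all policies. This is the standard argument of Dai [16] and [3, Theorem 16]. Fluid limits of the queue length process $X$ are fluid paths, even along sequences of different policies. So, with $t_x=T(|x|+1)$, there is a $b$ independent of the policy such that $E_x|X(t_x)|^2\le\frac12|x|^2+b$. The expected integral of $|X|$ over $[0,t_x]$ is at most $K(1+|x|^2)$ for a constant $K$. Iteration bounds the long run mean by $K(1+2b)/T$.

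## 3 Duality at Every Order: The Performance and Drift LPs

Fix $d\ge2$. For multi-indices $|\beta|\le d-1$, introduce numbers $\bar x_\beta$ and vectors $z_\beta$, standing for $E[x^\beta]$ and $E[wx^\beta]$. They define a linear functional $\tilde E$ on polynomials that have degree at most $d-1$ in $x$ and are affine in $w$. The *Performance LP of order $d$* maximizes $\tilde E|x|$ subject to

$$\bar x_0=1,\qquad \bar x_\beta\ge0,\qquad z_\beta\in\bar x_\beta F(\beta), \tag{2}$$

$$\tilde E[\mathcal AP]=0\quad\text{for all polynomials }P\text{ of degree at most }d, \tag{3}$$

$$\tilde E|x|^j\le t^j+t^{-1}\tilde E|x|^{j+1}\quad\text{for }1\le j\le d-2,\ \ t=1,\dots,d. \tag{4}$$

The inequalities (4) hold pointwise, and connect moments of different degrees. For $d=2$ they are absent, and we recover the Performance LP of [3]. Call the value $M_d$.

Let $M_d^*$ be the supremum of $E|x|$ over all probability laws on admissible pairs that have finite moments of every order and satisfy (3). Then $M_d^*\le M_d$. More generally, any program that combines (3) with constraints valid for all laws on admissible pairs has value at least $M_d^*$.

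The *Drift LP of order $d$* asks for numbers $q_\alpha$, $|\alpha|=d$, with

$$\sum_i v_i(w)\,q_{\beta+e_i}\le-1\quad\text{for all }|\beta|=d-1\text{ and }w\in F(\beta). \tag{5}$$

Only the extreme points of $F(\beta)$ matter. For $d=2$ these are the constraints (20, 21) of [3]. If we also require $q_\alpha\ge0$, we speak of the *Positive Drift LP*.

Given a solution, put $p(x)=\sum_\alpha\binom d\alpha q_\alpha x^\alpha$. Since $x^\beta>0$ implies $F(x)\subseteq F(\beta)$, for $w\in F(x)$ we have

$$\nabla p(x)\cdot v(w)=d\sum_{|\beta|=d-1}\binom{d-1}\beta x^\beta\sum_iv_i(w)q_{\beta+e_i}\le-d|x|^{d-1}. \tag{6}$$

**Theorem 1**

*(i) If the Drift LP of some order is feasible, then $M_d<\infty$ for all large $d$.*

*(ii) If $M_d^*<\infty$, then some polynomial $P$ of degree at most $d$ satisfies*

$$\mathcal AP(x,w)\le M_d^*-|x|\quad\text{for all admissible }(x,w). \tag{7}$$

*Moreover, every policy has a steady state, with mean population at most $M_d^*$.*

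**Proof.** (i) Let $p$ come from a solution of order $d_0$, and consider the Performance LP of order $d\ge d_0$. Put $s_j=\tilde E|x|^j$ and $\Sigma=s_1+\dots+s_{d_0-2}$. The difference $\mathcal Ap-\nabla p\cdot v$ has degree at most $d_0-2$ in $x$. By (2), (3) and the expansion in (6), $s_{d_0-1}\le K(1+\Sigma)$, with $K$ independent of $d$. Summing (4) with $t=d$ gives

$$\Sigma\le\sum_{j=1}^{d_0-2}d^j+\frac{\Sigma+K(1+\Sigma)}d.$$

For $d>K+1$ this bounds $\Sigma$ and $s_{d_0-1}$, and hence $s_1$.

(ii) We use the reference policy $w^0$ of [3, Section 5], which divides each machine among its nonempty buffers in proportion to their mean service times. It is irreducible on $Z_+^L$, and its population is dominated by that of a stable tandem of M/M/1 queues. Its invariant law $\pi$ therefore has all moments.

Let $\mathcal C$ be the convex set of vectors $(E[\mathcal Ax^\alpha])_{|\alpha|\le d}$ arising from laws on admissible pairs with all moments finite. It contains $0$. If $0$ were not in its relative interior, some polynomial $P$ would have $\mathcal AP\ge0$ on admissible pairs, without $\mathcal AP$ vanishing on all of them. But stationarity of $\pi$ would give $\mathcal AP(x,w^0(x))=0$ for every $x$. Since $w^0(x)$ is relatively interior to the admissible allocations at $x$, and $\mathcal AP$ is affine in $w$, this is a contradiction.

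The supremum of $E|x|$, as a function of the point of $\mathcal C$, is concave and equals $M_d^*$ at $0$. It thus has a supergradient there. Applying the supergradient inequality to point masses gives (7).

Now run the uniformized chain under $w^0$ until it hits the finite set $\{|x|\le M_d^*\}$. Along the way $P$ is a supermartingale. It is dominated by the sum of $|P|$ up to the hitting time, which is integrable because $\pi(|P|)<\infty$. Hence $P$ is bounded below by its minimum on that finite set. Foster's criterion and the comparison theorem [17, Chapter 14], applied to (7), give the last assertion. $\square$

## 4 What the Positive Drift LPs Detect: Geometric Convexity

Products, exponentials and logarithms of vectors are taken coordinatewise. A continuous function $V$ on $R_+^L$ is *geometrically convex* if $y\mapsto V(e^y)$ is convex on $R^L$. Such a function is nondecreasing in each coordinate, since a convex function of one variable with a finite limit at $-\infty$ is nondecreasing. Every convex nondecreasing function is geometrically convex. So is $\sqrt{x_1x_2}$, but $\min(x_1,x_2)$ is not.

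**Theorem 2** *The following are equivalent.*

*(i) The Positive Drift LP of some order is feasible.*

*(ii) There is a geometrically convex Lyapunov function.*

*(iii) The Positive Drift LP of every sufficiently large order is feasible.*

*They also hold whenever there is a convex Lyapunov function.*

The difficulty is that (1) concerns only velocities that fluid paths can follow, whereas (5) concerns all of $F(\beta)$, one coefficient at a time. We adapt three known devices. The first is a monotonicity argument in the spirit of Chen [18]. The second is the separation of smooth functions from occupation measures, as in Vinter [19]. The third is the Legendre transform in logarithmic coordinates, familiar from polynomial approximation on toric varieties; see Zelditch [20].

**Proof.** Clearly (iii) implies (i). Given (i), we may scale and perturb the solution so that all $q_\alpha>0$. Then $V=p^{1/d}$ is smooth off the origin and homogeneous, and it satisfies (1) by (6). Since $\log p(e^y)$ is convex, (ii) follows.

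It remains to deduce (iii) from a Lyapunov function $V$ that is convex or geometrically convex.

*Step 1: Velocities that do not leave the orthant.* Let $W(x)=\min_{y\ge x}V(y)$. If $V$ is geometrically convex, then $W=V$. If $V$ is convex, then $W$ is convex, nondecreasing and homogeneous, and hence subadditive and Lipschitz. In both cases $W$ is Lipschitz and geometrically convex.

Let $x\ne0$ and $w\in F(x)$, and suppose that $v_i(w)\ge0$ whenever $x_i=0$. Let $\hat v$ be $v(w)$ with those coordinates replaced by zero. We claim that

$$W(x+t\hat v)\le W(x)-\kappa t\quad\text{for small }t>0. \tag{8}$$

Choose $y\ge x$ with $V(y)=W(x)$. For $i=1,\dots,L$ in turn, raise $w_i$ until machine $\sigma(i)$ is fully allocated, except that, when $y_i=0$, we stop as soon as $v_i$ equals zero. Let $v'$ be the final velocity.

If $x_i>0$, then $w_i$ was not changed, so $v_i'\ge\hat v_i$. If $y_i>0$, then machine $\sigma(i)$ is fully allocated. If $y_i=0$, then $v_i'\ge0$, and the machine is fully allocated unless $v_i'=0$. Thus, for small $t$, $y+tv'$ is a fluid path dominating $x+t\hat v$. Now (1) gives (8).

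*Step 2: A smooth function that works for all allocations.* Let $\mathcal G$ be the convex cone of geometrically convex functions that are homogeneous of degree one and $C^1$ on $R_+^L\setminus\{0\}$. We claim that some $U\in\mathcal G$ satisfies

$$\nabla U(x)\cdot v(w)<0\quad\text{on }\Gamma:=\{(x,w):x\ge0,\ |x|=1,\ w\in F(x)\}. \tag{9}$$

The set $\Gamma$ is compact. If the claim fails, the Hahn–Banach theorem gives a probability measure on $\Gamma$ under which $\nabla U\cdot v$ has nonnegative mean for every $U\in\mathcal G$. Let $\nu$ be its $x$-marginal. Let $w(x)\in F(x)$ be the conditional mean of $w$, and write $v(x)=v(w(x))$. Then

$$\int\nabla U(x)\cdot v(x)\,d\nu\ge0\quad\text{for all }U\in\mathcal G. \tag{10}$$

We first show that $v_i(x)\ge0$ almost everywhere on $\{x_i=0\}$. Fix a smooth $\psi\ge0$. For $0<\eta\le1$ put

$$s=x_i/|x|,\qquad \omega=|x|\,\psi(x/|x|),\qquad B_\eta=\omega\,(s-s^{1+\eta}).$$

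Regard $u=s-s^{1+\eta}$ as a function of $\tau=\log s\le0$. From $1-s^\eta\le\eta\log(1/s)$ we get

$$0\le u\le\eta\sqrt s,\qquad |u_\tau|\le\eta\sqrt s,\qquad u_{\tau\tau}\ge-3\eta s.$$

Let $x>0$ with $|x|=1$. Use primes for derivatives along $t\mapsto xe^{t\xi}$ at $t=0$, and put $\|\xi\|^2=\sum_jx_j\xi_j^2=|x|''$. The Cauchy–Schwarz inequality gives, uniformly in $x$,

$$\omega'=O(\|\xi\|),\qquad\omega''=O(\|\xi\|^2),\qquad\sqrt s\,|\tau'|\le2\|\xi\|,\qquad|\tau''|\le\|\xi\|^2.$$

Since $\omega\ge0$, there is a $K$, depending only on $\psi$, such that

$$B_\eta''=\omega''u+2\omega'u_\tau\tau'+\omega u_\tau\tau''+\omega u_{\tau\tau}(\tau')^2\ge-K\eta\|\xi\|^2.$$

Hence $B_\eta+K\eta|x|\in\mathcal G$. As $\eta\to0$, its gradient converges pointwise and boundedly to $\psi(x)1(x_i=0)e_i$ on $\{|x|=1\}$. By (10), $\int_{x_i=0}\psi v_i\,d\nu\ge0$. As $\psi$ was arbitrary, $v_i\ge0$ almost everywhere on $\{x_i=0\}$. So (8) holds for $\nu$-almost every $x$.

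Next we smooth $W$. Let $\zeta$ be a random vector with a smooth density supported in $[-1,1]^L$, and define

$$W_l(y)=E\,W(ye^{\zeta/l}),\qquad y^l_j(x)=(x_j^2+|x|^2/l^2)^{1/2},\qquad U_l(x)=W_l(y^l(x)).$$

The $W_l$ are smooth on the open orthant, uniformly Lipschitz, nondecreasing and geometrically convex. They converge to $W$ uniformly on bounded sets. Each $\log y_j^l$ is convex in $\log x$. Thus $U_l\in\mathcal G$, and the gradients of the $U_l$ are uniformly bounded.

Fix an $x$ at which (8) holds. Put $\xi_j=v_j(x)/x_j$ if $x_j>0$, and $\xi_j=0$ otherwise. Both $Dy^l(x)v(x)$ and $y^l(x)\xi$ tend to $\hat v$. By convexity in logarithmic coordinates, for every $t>0$,

$$\limsup_l\nabla U_l(x)\cdot v(x)\le\lim_l\frac{W_l(y^le^{t\xi})-W_l(y^l)}t=\frac{W(xe^{t\xi})-W(x)}t.$$

Since $xe^{t\xi}=x+t\hat v+O(t^2)$, (8) shows that the left side is at most $-\kappa$. Fatou's lemma now contradicts (10). This proves (9).

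*Step 3: The coefficients.* Add a small positive multiple of $|x|$ to $U$. Then (9) persists, and the partial derivatives of $U$ lie between two positive constants. Also, $U$ is strictly convex in logarithmic coordinates on every face of the orthant.

For $\alpha\in R_+^L\setminus\{0\}$, the equations

$$x_j\,\partial_jU(x)=\alpha_j,\qquad1\le j\le L,$$

have a unique solution $x(\alpha)$. Indeed, a solution must have the same support as $\alpha$. On that face, the equations characterize the minimizer of $U(x)-\sum_j\alpha_j\log x_j$, which is coercive and strictly convex in $\log x$. Since $x_j(\alpha)$ is comparable to $\alpha_j$, uniqueness also gives continuity. So $g(\alpha):=\nabla U(x(\alpha))$ is positive, continuous, and homogeneous of degree zero.

Define $\phi(\alpha)=\sum_j\alpha_j\log g_j(\alpha)$. For $\alpha>0$, the Legendre transform $U^*(\alpha)=\sup_y\{\alpha\cdot y-U(e^y)\}$ has gradient $\log x(\alpha)$. Euler's identity gives $U(x(\alpha))=|\alpha|$, and so

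$$\phi(\alpha)=\sum_j\alpha_j\log\alpha_j-|\alpha|-U^*(\alpha),\qquad\nabla\phi(\alpha)=\log g(\alpha).$$

By continuity, the following therefore holds for all $\beta\ne0$, including those on the boundary:

$$\phi(\beta+e_i)-\phi(\beta)=\int_0^1\log g_i(\beta+te_i)\,dt=\log g_i(\beta)+o(1),$$

uniformly as $|\beta|\to\infty$. With $q_\alpha=e^{\phi(\alpha)}$, we get

$$\sum_iv_i(w)q_{\beta+e_i}=e^{\phi(\beta)}\big[\nabla U(x(\beta))\cdot v(w)+o(1)\big].$$

Since $F(\beta)=F(x(\beta))$, (9) and compactness make this negative for all $w\in F(\beta)$, once $|\beta|=d-1$ is large. Scaling $q$ gives (5). $\square$

Dai and Vande Vate [9] proved that a two machine line with a stable fluid model has a Lyapunov function that is the maximum of two linear functions; see also [8]. Together with Theorems 1 and 2, this gives the following.

**Theorem 3** *The fluid model of a two machine line is stable if and only if the Positive Drift LP of some order is feasible. In that case the Performance LPs of all large orders are bounded.*

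## 5 A Family of Lines and Their Lyapunov Functions

Take $\lambda=1$, integers $k\ge2$ and $n\ge1$, and real numbers

$$r\ge4,\qquad0<\epsilon\le\frac1{10r},\qquad\epsilon<m<1.$$

Put $\delta=\epsilon^k$, $\gamma=(1-m)^{-n}$ and $\Lambda=\gamma\delta$. We relabel the buffers so that parts arrive at buffer $0$ and follow the route

$$0,\ h_1,\ f_1,\ \dots,\ h_n,\ f_n,\ 1,\ 2,\ \dots,\ 8.$$

Buffer $0$ is also called $f_0$. The machines and mean service times are as follows.

| Buffer | $0$ | $h_j$ | $f_j$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Machine | E | H$_j$ | H$_j$ | D | A | A | E | D | B | B | E |
| Mean | $\epsilon$ | $m$ | $\epsilon(1-m)$ | $1/r$ | $1/r$ | $\epsilon$ | $\epsilon/2$ | $1/r$ | $1/r$ | $\delta$ | $\delta/2$ |

The load of H$_j$ is $m+\epsilon(1-m)<1$. All other loads are at most $2/r$.

The design uses the blocking of a fast buffer by a slow one, as in Lu and Kumar [21]. Machine D can build up a stock in buffer 3 or in buffer 7, but while it builds one, the other drains quickly. Releasing both stocks together saturates E and holds back the arrivals. The machines H$_j$ multiply the resulting backlog by $\gamma$ and return it to D. So the feedback depends on the *minimum* of two quantities that are hard to make large together.

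Let $\Phi(a,b)$ be one of the three means

$$b,\qquad a^{1/(k+1)}b^{k/(k+1)},\qquad\min(a,b).$$

Each is nondecreasing, homogeneous and superadditive, with $\Phi(a,a)=a$. So if both arguments decrease at rate at least $\kappa$, then so does $\Phi$. The number $\chi=\max\{\epsilon\Phi(1,\delta),\ \delta\Phi(\epsilon,1)\}$ equals $\delta$, $\delta\epsilon^{1/(k+1)}$ and $\delta\epsilon$, respectively. Suppose that

$$\gamma\chi\le c:=\frac1{1000r}. \tag{11}$$

Let $N_i$ be the total content of buffer $i$ and all buffers preceding it, so that $\dot N_i=1-\mu_iw_i$. Put

$$Y_A=\frac{x_2}r+\epsilon(x_2+x_3),\qquad Y_B=\frac{x_6}r+\delta(x_6+x_7),\qquad Z=x_0+\frac{x_4}2+\frac{\delta x_8}{2\epsilon}.$$

When A, B or E is nonempty, we have, respectively,

$$\dot Y_A=(1+r\epsilon)w_1-1,\qquad\dot Y_B=(1+r\delta)w_5-1,\qquad\dot Z=1-\frac{2-w_3-w_7}{2\epsilon}.$$

Let $\vartheta=(2\gamma)^{1/n}$, and fix $\theta$ with $1/(1-m)<\theta<\vartheta$. Define $V$ as the maximum of the functions

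$$\begin{aligned}
G_j&=50\,\vartheta^{n-j}\big((\theta-1)N_{h_j}+N_{f_j}\big),\qquad1\le j\le n,\\
G_D&=8(N_1+N_5),\\
G_A&=15N_1+10Y_A/\epsilon,\\
G_B&=3N_5+2Y_B/\delta,\\
G_E&=200\gamma\,\Phi(Z+2\epsilon x_3,\ Z+2\delta x_7),\\
G_{AB}&=500\gamma\,\Phi(Y_A+2r\epsilon Y_B,\ Y_B+2r\delta Y_A).
\end{aligned}$$

Call $G_j$ *active* when H$_j$ is nonempty. Call each of the others active when all the machines in its subscript are nonempty.

*Each active function decreases at a rate bounded away from zero.*

- For $G_j$, the expression in parentheses has derivative $\theta-(\theta-1)w_{h_j}/m-w_{f_j}/(\epsilon(1-m))$. Here $w_{h_j}+w_{f_j}=1$, and both $(\theta-1)/m$ and $1/(\epsilon(1-m))$ exceed $\theta$.
- $\dot G_D=8(2-r)<0$.
- $\dot G_A/5=3-rw_1-2(1-w_1)/\epsilon\le-1$. Likewise $\dot G_B\le-1$.
- Using $w_7\le1$ and $w_2\le1-w_3$, the derivative of $Z+2\epsilon x_3$ is at most $1-2w_3-(1-w_3)(\frac1{2\epsilon}-2r\epsilon)\le-1$. The same argument applies to $Z+2\delta x_7$.
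- Using $w_1+w_5\le1$, the two arguments of $\Phi$ in $G_{AB}$ have derivatives at most $-r\epsilon$ and $-r\delta$.

*Each inactive function is strictly less than $V$ when $x\ne0$.* First note that

$$Z\le\frac V{200\gamma},\qquad N_{f_n}\le\frac V{50},\qquad N_5\le\frac V8,\qquad Y_A\le\frac{\epsilon V}{10},\qquad Y_B\le\frac{\delta V}2.$$

In particular $V>0$ off the origin. The cases are as follows.

- If H$_j$ is empty, then $G_j=50\vartheta^{n-j}\theta N_{f_{j-1}}$. This is at most $(\theta/\vartheta)G_{j-1}$ for $j\ge2$, and at most $100\gamma Z\le V/2$ for $j=1$.
- If D is empty, then $G_D=16N_1+8(x_2+x_3+x_4)\le\frac45G_A+4N_{f_n}+16Z\le0.96V$.
- If A is empty, then $G_A\le\frac{15}{16}G_D$. Also $G_{AB}\le1000r\gamma Y_B\Phi(\epsilon,1)\le V/2$, by (11).
- If B is empty, then $G_B\le\frac38G_D$. Also $G_{AB}\le1000r\gamma Y_A\Phi(1,\delta)\le V/10$, by (11).
- If E is empty, then $G_E\le400\gamma\Phi(Y_A,Y_B)\le\frac45G_{AB}$.

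Activity is an open condition. Hence, near any $x\ne0$, $V$ is a maximum of active functions, and (1) follows. In an active function both arguments of $\Phi$ are positive, so $V$ is locally Lipschitz off the origin. Being homogeneous, it is Lipschitz. It is convex for the first choice of $\Phi$, and geometrically convex for the second. We have proved the following.

**Theorem 4** *Consider the line above, and let $c=1/(1000r)$.*

*(i) If $\Lambda\le c$, there is a convex Lyapunov function.*

*(ii) If $\Lambda\le c\,\epsilon^{-1/(k+1)}$, there is a geometrically convex Lyapunov function, and so $M_d<\infty$ for all large $d$.*

*(iii) If $\Lambda\le c\,\epsilon^{-1}$, the fluid model is stable.*

## 6 Fluid Paths of the Family: Instability and the Failure of Convexity

Write $[y_1,y_3,y_5,y_7]$ for the vector with these entries at buffers $1,3,5,7$, and zeros elsewhere. Thus $e_1=[1,0,0,0]$. A buffer *passes* if it is empty and is served at exactly its inflow rate. The buffers preceding buffer 1 can all pass, with $w_0=\epsilon$. Buffers 4 and 8 pass when $w_4=w_3/2$ and $w_8=w_7/2$.

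We first show that two thin boxes are reachable:

$$10e_1\to[y_1,y_3,y_5,\epsilon y_7]\quad\text{and}\quad10e_1\to[y_1,\delta y_3,y_5,y_7],\qquad\text{for all }y\in[1,2]^4. \tag{12}$$

If $(w_1,w_5)$ is $(\frac34,\frac14)$ or $(\frac12,\frac12)$, then all other buffers can pass. The velocities are $[1-\frac{3r}4,0,\frac r2,0]$ and $[1-\frac r2,0,0,0]$. Using them in succession gives

$$10e_1\to[s,0,u,0]\quad\text{whenever }s,u\ge0\text{ and }s+\tfrac32u\le10. \tag{13}$$

Now consider two modes. In each, the buffers other than $1,3,5,7$ pass.

- *Mode I* has $w_1=w_2=1$ and velocity $[1-r,r,0,0]$. If $x_7>0$, we also set $w_7=1$, which adds $[0,0,0,-1/\delta]$.
- *Mode II* has $w_5=w_6=1$ and velocity $[1,0,-r,r]$. If $x_3>0$, we also set $w_3=1$, which adds $[0,-1/\epsilon,1/\epsilon,0]$.

For the first state in (12), use Mode I for time $(y_3+y_7/r)/r$, and then Mode II for time $\epsilon y_7/r$. The required starting point $[s,0,u,0]$ has

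$$s=y_1-\epsilon y_7/r+(1-1/r)(y_3+y_7/r),\qquad u=y_5+\epsilon y_7-y_7/r.$$

For the second, use Mode II for time $(y_7+y_3/r)/r$, and then Mode I for time $\delta y_3/r$. Now

$$s=y_1+(1-1/r)\delta y_3-(y_7+y_3/r)/r,\qquad u=y_5+y_7+y_3/r.$$

In the first case $0<s\le4.5$ and $0<u\le2$. In the second, $0<s\le2.1$ and $0<u\le4.5$. So (13) applies. The states at the changes of mode are nonnegative, and (12) follows.

Next we show how stocks are fed back. Let $x=[x_1,x_3,x_5,x_7]$ and $\tau=\min(\epsilon x_3,\delta x_7)$. Then

$$|x|\le4\ \text{ and }\ \gamma\tau\ge10\quad\Longrightarrow\quad x\to\tfrac12\gamma\tau\,e_1. \tag{14}$$

For time $\tau$, set $w_3=w_7=1$, $w_4=w_8=\frac12$ and $w_0=0$. Machine D works with priority to buffer 1, and its output waits in buffers 2 and 6. Buffer 0 collects an amount $\tau\le0.1$.

Then use FBFS. Suppose that the only fluid preceding buffer 1 is an amount $s$ in $f_{j-1}$. This buffer is served at rate $1/\epsilon>1/m$ until it empties, and then passes. Machine H$_j$ serves only $h_j$ until $N_{h_j}$ vanishes, which takes time $sm/(1-m)$. At that moment the only fluid preceding buffer 1 is $s/(1-m)$, in $f_j$. By induction, after time $\gamma\tau-\tau\ge9$ there is $\gamma\tau$ in $f_n$, and nothing has entered buffer 1.

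By then buffers $1,\dots,8$ are empty. They held at most 4 units of fluid, each needing at most $4/r+3\epsilon\le1.1$ units of service. Buffer 0 empties within one time unit, and from then on this work is done at rate at least $1-\epsilon$.

Finally, serve $f_n$ at rate $1/\epsilon$, with $w_1=w_5=\frac12$ and all other buffers passing. When $f_n$ empties, buffer 1 holds $\gamma\tau(1/\epsilon-r/2)/(1/\epsilon-1)\ge\gamma\tau/2$. Draining the excess as in (13) proves (14).

**Theorem 5** *Consider the line of Section 5.*

*(i) If $\Lambda>40$, there is no convex Lyapunov function.*

*(ii) If $\Lambda>20/\epsilon$, the fluid model is not stable.*

**Proof.** (i) Let $x$ be the midpoint of $[1,1,1,\epsilon]$ and $[1,\delta,1,1]$. It has $\tau\ge\delta/2$. By (12) and (14), a convex Lyapunov function would satisfy $\frac\Lambda4V(e_1)\le V(x)\le10V(e_1)$.

(ii) The state $[1,1,1,\epsilon]$ has $\tau=\delta\epsilon$. So $10e_1\to\frac12\Lambda\epsilon\,e_1$, and this growing cycle can be repeated forever. $\square$

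## 7 The Failure of Polynomials

A polynomial that is small on two boxes is also small at their geometric means, up to a constant raised to its degree. This is the mechanism behind the logarithmic convexity of the domain of convergence of a power series. We apply it to (12).

Let the *parity policy* be the following. Each nonempty machine serves the first of its buffers that holds an odd number of parts. If there is none, it serves its first nonempty buffer.

**Theorem 6** *Consider the line of Section 5, and let $C=10^6$. Let $P$ be a polynomial whose drift under the parity policy is nonpositive outside a finite set.*

*(i) If $\Lambda\ge C$ and $P$ has degree at most $k$, then $P$ is constant. Consequently $M_k^*=\infty$ whenever $\Lambda\ge C$.*

*(ii) If $\Lambda\ge C\epsilon^{-1/(k+1)}$, then $P$ is constant, whatever its degree. Consequently $M_d^*=\infty$ for every $d$.*

**Proof.** The assertions about $M_d^*$ follow from the others, since a polynomial satisfying (7) is not constant. Suppose that $P$ has degree $d\ge1$, and let $p$ be its homogeneous part of degree $d$. We will show that $p=0$, a contradiction.

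*Step 1: $p$ does not increase along fluid paths.* Let $x\ne0$, and let $w$ be an extreme point of $F(x)$, so that its entries are 0 or 1. At the state $x^N=2\lfloor Nx\rfloor+w$, the parity policy uses the allocation $w$. As $N\to\infty$,

$$(2N)^{1-d}\mathcal AP(x^N,w)\longrightarrow\nabla p(x)\cdot v(w).$$

So $\nabla p(x)\cdot v(w)\le0$, and by convexity this holds for all $w\in F(x)$. Thus $x\to y$ implies $p(y)\le p(x)$. Since $x\to0$, we also have $p\ge0$ on the orthant.

*Step 2: $p(e_1)=0$.* Bernstein's lemma [22, Theorem 5.5.7] states that a complex polynomial of degree at most $d$, bounded in modulus by 1 on $[-1,1]$, has modulus at most $|u+\sqrt{u^2-1}|^d$ at a complex point $u$. The branch of larger modulus is meant. Hence a polynomial of degree at most $d$ that is bounded by 1 on $[1,2]$ is bounded by $11^d$ on the unit disc. Apply this in each of four variables, and then use Cauchy's estimate. It follows that a polynomial of degree at most $d$ bounded by 1 on $[1,2]^4$ has all coefficients bounded by $K^d$, where $K=11^4$.

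By (12), $0\le p\le10^dp(e_1)$ on both boxes. Write $p([0,x_3,0,x_7])=\sum_{j=0}^db_jx_3^jx_7^{d-j}$. Then

$$|b_j|\,\epsilon^{d-j}\le(10K)^dp(e_1),\qquad|b_j|\,\delta^j\le(10K)^dp(e_1).$$

Let $z=[0,\delta/\epsilon,0,1]$. Since $\delta=\epsilon^k$, the $j$-th term of $p(z)$ satisfies

$$|b_j|(\delta/\epsilon)^j\le(10K)^d\,\epsilon^{-\min(d-kj,\;j)}\,p(e_1).$$

The integer $\min(d-kj,j)$ is at most the weighted average $((d-kj)+kj)/(k+1)=d/(k+1)$. There are $d+1\le2^d$ terms. On the other hand, (14) gives $z\to\frac12\Lambda e_1$. Therefore

$$(\Lambda/2)^d\,p(e_1)\le p(z)\le(20K)^d\,\epsilon^{-\lfloor d/(k+1)\rfloor}\,p(e_1).$$

Since $C>40K$, the hypothesis of either (i) or (ii) forces $p(e_1)=0$. Then $p$ vanishes on the boxes in (12). Being a polynomial, it vanishes on the whole face of the orthant spanned by buffers $1,3,5,7$.

*Step 3: $p$ vanishes everywhere.* Suppose that $p$ vanishes on the face spanned by a set $J$ of buffers, and let $i\notin J$. Suppose also that some allocation $w$ fully uses every machine having a buffer in $J\cup\{i\}$, and that $v(w)$ is supported on $J\cup\{i\}$, with $v_i(w)>0$. Starting from the relative interior of the face $J$, the short fluid paths $x+tv(w)$ fill an open subset of the face $J\cup\{i\}$. By Step 1, $p=0$ there, and hence on that entire face.

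We add five buffers in the order shown below. Unlisted allocations among buffers $1,\dots,8$ are zero. The earlier buffers pass, except for buffer 0 in the last row.

| New buffer | Allocation |
|---|---|
| 2 | $w_1=w_7=1,\quad w_2=w_3=w_8=\frac12,\quad w_4=\frac14$ |
| 6 | $w_2=w_5=w_7=1,\quad w_8=\frac12$ |
| 4 | $w_1=w_3=w_7=1,\quad w_4=\frac12-\epsilon,\quad w_8=\frac12$ |
| 8 | $w_1=w_3=w_7=1,\quad w_4=1-\epsilon$ |
| 0 | $w_1=w_3=w_4=w_7=1,\quad w_0=0$ |

Then, for $j=1,\dots,n$, we add $f_j$ and next $h_j$. In both cases take $w_{h_j}=1$. Serve $f_{j-1}$ at rate $1/m$ to add $f_j$, and at rate $1/\epsilon$ to add $h_j$. The machines A, B, D, E, H$_1,\dots,$H$_{j-1}$ already have all their buffers in $J$. They spend their remaining capacity on any buffers other than $f_{j-1}$. The machines H$_{j+1},\dots,$H$_n$ are empty and idle. This exhausts the buffers, so $p=0$. $\square$

It remains to choose the parameters. For $n=1$ the line has five machines and eleven buffers, and any large $\gamma$ is obtained from $m=1-1/\gamma$. For $n=\lceil r\log\gamma\rceil$ and $\gamma$ large, $m=1-\gamma^{-1/n}$ lies between $1/(3r)$ and $1/r$. Then $m>\epsilon$, and every load is at most $2/r$.

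Fix $r$ and $k$, and take $\epsilon$ so small that

$$C\le c\,\epsilon^{-1/(k+1)}\qquad\text{and}\qquad C\epsilon^{-1/(k+1)}\le c\,\epsilon^{-1}.$$

Applying Theorems 2 and 4–6, first with $\Lambda=C$ and then with $\Lambda=c/\epsilon$, gives our last result.

**Theorem 7**

*(i) For every $k\ge2$, there is a line with five machines and eleven buffers whose Positive Drift LPs of all large orders are feasible, but which has no convex Lyapunov function, and has $M_d^*=\infty$ for $2\le d\le k$.*

*(ii) There is a line with five machines and eleven buffers whose fluid model is stable, so that its mean population is bounded uniformly over all stationary non-idling policies, but which has $M_d^*=\infty$ for every $d$. Under its parity policy, every polynomial with nonpositive drift outside a finite set is constant.*

*(iii) If more machines are allowed, both kinds of line exist with all loads below any prescribed positive number.*

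## 8 Concluding Remarks

Raising the degree takes the method of [3] strictly beyond convex Lyapunov functions, and makes it exact for the fluid stability of two machine lines. It stops short of stability itself, because a polynomial cannot separate reachable states sharply enough from their geometric means.

Several questions are left open. The necessity in Theorem 2 is proved only for nonnegative coefficients. For the family of Section 5, negative coefficients can improve the threshold by at most a factor depending on $r$, but we do not know whether they enlarge the set of lines certified by the Drift LPs in general. We do not know whether polynomials suffice for three or four machines, and we have not treated the LPs of a fixed buffer priority policy. Finally, Theorem 2 gives no bound on the order needed, and our examples use very widely separated service rates, since we have not optimized the constants.

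## References

[1] D. Bertsimas, I. Ch. Paschalidis and J. N. Tsitsiklis, "Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance," *Annals of Applied Probability*, vol. 4, pp. 43–75, 1994.

[2] S. Kumar and P. R. Kumar, "Performance bounds for queueing networks and scheduling policies," *IEEE Transactions on Automatic Control*, vol. 39, pp. 1600–1611, 1994.

[3] P. R. Kumar and S. P. Meyn, "Duality and linear programs for stability and performance analysis of queueing networks and scheduling policies," *IEEE Transactions on Automatic Control*, vol. 41, pp. 4–17, 1996. Section, theorem and equation numbers refer to the preprint.

[4] P. R. Kumar and S. P. Meyn, "Stability of queueing networks and scheduling policies," *IEEE Transactions on Automatic Control*, vol. 40, pp. 251–260, 1995.

[5] D. D. Botvich and A. A. Zamyatin, "Ergodicity of conservative communication networks," Rapport de Recherche No. 1772, INRIA, 1992.

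[6] J. G. Dai and G. Weiss, "Stability and instability of fluid models for reentrant lines," *Mathematics of Operations Research*, vol. 21, pp. 115–134, 1996.

[7] D. Down and S. P. Meyn, "Piecewise linear test functions for stability and instability of queueing networks," *Queueing Systems*, vol. 27, pp. 205–226, 1997.

[8] D. Bertsimas, D. Gamarnik and J. N. Tsitsiklis, "Stability conditions for multiclass fluid queueing networks," *IEEE Transactions on Automatic Control*, vol. 41, pp. 1618–1631, 1996.

[9] J. G. Dai and J. H. Vande Vate, "The stability of two-station multitype fluid networks," *Operations Research*, vol. 48, pp. 721–744, 2000.

[10] J. G. Dai, J. J. Hasenbein and J. H. Vande Vate, "Stability of a three-station fluid network," *Queueing Systems*, vol. 33, pp. 293–325, 1999.

[11] D. Bertsimas and J. Niño-Mora, "Optimization of multiclass queueing networks with changeover times via the achievable region approach: Part II, the multi-station case," *Mathematics of Operations Research*, vol. 24, pp. 331–361, 1999.

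[12] M. Schönlein and F. Wirth, "On converse Lyapunov theorems for fluid network models," arXiv:1111.1990, 2011.

[13] A. A. Ahmadi, M. Krstic and P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function," in *Proceedings of the 50th IEEE Conference on Decision and Control*, 2011.

[14] J. Liu and M. Fitzsimmons, "A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function," arXiv:2607.16171, 2026.

[15] A. A. Ahmadi and B. El Khadir, "On algebraic proofs of stability for homogeneous vector fields," arXiv:1803.01877, 2018.

[16] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Annals of Applied Probability*, vol. 5, pp. 49–77, 1995.

[17] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. London: Springer-Verlag, 1993.

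[18] H. Chen, "Fluid approximations and stability of multiclass queueing networks: Work-conserving disciplines," *Annals of Applied Probability*, vol. 5, pp. 637–665, 1995.

[19] R. Vinter, "Convex duality and nonlinear optimal control," *SIAM Journal on Control and Optimization*, vol. 31, pp. 518–538, 1993.

[20] S. Zelditch, "Bernstein polynomials, Bergman kernels and toric Kähler varieties," *Journal of Symplectic Geometry*, vol. 7, pp. 51–76, 2009.

[21] S. H. Lu and P. R. Kumar, "Distributed scheduling based on due dates and buffer priorities," *IEEE Transactions on Automatic Control*, vol. 36, pp. 1406–1416, 1991.

[22] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge: Cambridge University Press, 1995.
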